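\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\trel}{t_{\rm rel}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Second-order fairness in linear multi-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a saturated linear CSMA network with blocking range $\beta$, a known family of activation rates, indexed by $\alpha>0$, gives all nodes the same mean throughput. We ask whether these rates also equalize the fluctuations around that mean. For exponential backoff and transmission times, fixed $\beta$, all sufficiently large $\alpha$ and any number $n\ge\beta+2$ of nodes, we determine the asymptotic throughput variance of every node and the relaxation time of the network, up to factors that depend only on $\beta$. The variances of different nodes stay within a bounded factor of each other, uniformly in $n$ and $\alpha$, if and only if $\beta\le6$. The relaxation time of a long network is of order $\alpha^2$ for $\beta=1$, $\alpha^2\log\alpha$ for $\beta=2$, and $\alpha^\beta$ for $\beta\ge3$.
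\end{abstract}

\section{Introduction}

The share of the medium that a node obtains under CSMA depends on its position in the network. For $n$ saturated nodes on a line, each blocking $\beta$ nodes on either side, Van de Ven {\em et al.}~\cite{Ven} showed how to cancel this dependence. If node $i$ has $\gamma(i)$ neighbors and activates at rate
\begin{equation}\label{eqn:rates}
\nu_i=\alpha(1+\alpha)^{\gamma(i)-\gamma(1)},
\end{equation}
then every node is active during a fraction $\theta=\alpha/(1+(\beta+1)\alpha)$ of the time. This fraction tends to the capacity $1/(\beta+1)$ as $\alpha\to\infty$. A similar rule for trees goes back to Kelly~\cite{Kelly}. Van Houdt~\cite{Houdt} treats all chordal graphs, and his Theorem~2 shows that~\eqref{eqn:rates} describes the only fair rates on the line.

These results concern averages over an infinite horizon. Over a long interval of length $t$, the throughput of node $i$ deviates from $\theta$ by about $\sqrt{\tau_i/t}$, where $\tau_i$ is its asymptotic variance. A node with a larger $\tau_i$ therefore has to wait longer for its share to be delivered to a given high accuracy. Do the fair rates also make the $\tau_i$ comparable, or can a node still notice where it is located?

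We answer this question for exponential backoff and transmission times, $n\ge\beta+2$ and $\alpha\ge\alpha_0(\beta)$. Write $\asymp$ for equality up to factors that depend only on $\beta$, and let $d_i=\min\{i,n+1-i\}$. Our main result is
\begin{equation}\label{eqn:main}
\tau_i\asymp\alpha\min\{n,\alpha\}+\alpha^{-1}\min\{d_i,\alpha^{\beta/2}\}.
\end{equation}
For $\beta\le6$ the first term dominates, and all nodes have the same variance up to a bounded factor. For $\beta\ge7$ the middle of a long network is worse off than the ends, by a factor of order $\alpha^{(\beta-6)/2}$. The proof requires the relaxation time, or inverse spectral gap, of the network. Under the same assumptions we show that
\begin{equation}\label{eqn:main2}
\trel\asymp\min\{n(n+\alpha),T(\alpha)\},\qquad
T(\alpha)\asymp\begin{cases}
\alpha^2,&\beta=1,\\
\alpha^2\log\alpha,&\beta=2,\\
\alpha^\beta,&\beta\ge3.
\end{cases}
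\end{equation}

That high activation rates harm short-term fairness is well known; see Durvy {\em et al.}~\cite{Durvy}, Liu {\em et al.}~\cite{Liu}, and Kai and Liew~\cite{Kai}. Zocca {\em et al.}~\cite{Zocca} find the growth of transition and mixing times on a fixed complete partite graph. Dyer {\em et al.}~\cite{Dyer} give upper bounds on the mixing time, polynomial in $n$ and the rates, for a class of graphs that includes linear networks. The bounds in~\eqref{eqn:main} and~\eqref{eqn:main2} match jointly in $n$ and $\alpha$. This is essential here, because for fixed $n$ both quantities are simply of order $\alpha$, whatever the blocking range.

Our model can be viewed as a lattice gas of rods of length $\beta+1$. In the physics literature, a dense gas of this kind is described through its vacancies, which diffuse and disappear $\beta+1$ at a time, with rods of length three as the marginal case. See Nielaba and Privman~\cite{Nielaba} for irreversible deposition, Frey and Vilfan~\cite{Frey} for reversible dimers, and~\cite{Krapivsky,Talbot} for the continuum model. Those analyses rely on approximations and simulation. We borrow their picture, which suggests the three cases of $T(\alpha)$. We know of no earlier proof of~\eqref{eqn:main2}, and of no earlier statement of~\eqref{eqn:main} or of the threshold $\beta=6$.

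Section~\ref{sec:model} defines the model and represents its states as tilings. Sections~\ref{sec:relaxation} and~\ref{sec:variance} prove~\eqref{eqn:main2} and~\eqref{eqn:main}, respectively. Section~\ref{sec:equal} makes a comparison with equal activation rates, and Section~\ref{sec:conclusions} lists some open problems.

\section{Model description}\label{sec:model}

There are $n\ge\beta+2$ saturated nodes, and two nodes are neighbors if they are at most $\beta$ positions apart. The state is $\omega\in\{0,1\}^n$, with $\omega_i=1$ if node $i$ is active. An inactive node without active neighbors activates at the rate~\eqref{eqn:rates}, and an active node deactivates at rate~1. This Markov process is reversible, with stationary distribution $\pi(\omega)\propto\prod_i\nu_i^{\omega_i}$ on the states in which no two neighbors are active. Expectations and the $L^2$ norm $\|\cdot\|$ refer to the stationary distribution.

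Let $\nabla_if(\omega)$ be the change in $f$ when node $i$ deactivates, taken to be zero if $\omega_i=0$. The Dirichlet form is $\cE(f)=\sum_i\E(\nabla_if)^2$. We use the standard variational formulas (see~\cite{KV} for the second)
\begin{equation}\label{eqn:variational}
\trel=\sup_f\frac{\Var f}{\cE(f)},\qquad
\tau_i:=\lim_{t\to\infty}\frac1t\Var\int_0^t\omega_i(s)\,{\rm d}s=2\sup_f\frac{\Cov(\omega_i,f)^2}{\cE(f)},
\end{equation}
where $f$ ranges over nonconstant functions. They imply $\tau_i\le\trel/2$.

Throughout, $\beta\ge1$ is fixed and $\alpha\ge\alpha_0(\beta)$, with $\alpha_0$ sufficiently large. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $\beta$. We put
\[
m=\beta+1,\quad N=n-\beta,\quad q=\frac1{1+\alpha},\quad p=1-q,\quad \mu=q+mp,\quad
T(x)=x^2\sum_{1\le r\le x}r^{\beta-3}.
\]

Call the integers $1,\dots,N$ {\em cells}; they index the capacity constraints in~\cite{Ven}. An active node $i$ places a {\em rod} on $[i-\beta,i]$, which covers the cells in $I_i=[i-\beta,i]\cap[1,N]$. Two nodes are neighbors exactly when they have a cell in common. An uncovered cell is a {\em vacancy}, and its indicator is $\xi_x=1-\omega_x-\dots-\omega_{x+\beta}$. Since $|I_i|=\gamma(i)-\gamma(1)+1$, we have $\nu_i=pq^{-|I_i|}$. A state with $k$ rods and $V$ vacancies thus has probability proportional to $p^kq^V$.

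Now consider the stationary renewal tiling of $\mathbb Z$ in which a tile is a rod with probability $p$ and a vacancy with probability $q$. The tiles that meet a given interval form a prescribed arrangement with probability $p^kq^V/\mu$. Hence $\pi$ is the law of the tiles that meet $[1,N]$, and $\theta=p/\mu$. The renewal property gives, for every set $S$ of cells,
\begin{equation}\label{eqn:vacant}
\PP(S\text{ is vacant})\le q^{|S|},\qquad \PP(S\text{ is vacant}\mid\omega_j=1)\le q^{|S|}.
\end{equation}

We also need other boundary conditions. A {\em segment} is an interval of cells with each end declared open or closed. Rods may stick out at open ends only. Tilings again have probability proportional to $p^kq^V$, and $\cE$ is defined as before. The fair network is a segment with two open ends. We call a segment closed if both ends are closed.

For an interval $J$ of more than $2\beta$ cells, let $\cF_J$ be generated by the $\omega_i$ with $I_i\not\subset J$, and let $\cE_J$ consist of the terms of $\cE$ with $I_i\subset J$. Given $\cF_J$, the remaining nodes form a segment. It is obtained from $J$ by removing at most $\beta$ cells at each end, and its only open ends are those it shares with the original segment.

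Let $u_t(z)=\sum p^k(qz)^V$, summed over the tilings of a closed segment of $t$ cells, with $u_0(z)=1$. Then $u_t=u_t(1)$ is the probability that tiles laid down from a given point exactly fill $t$ cells. Write $\delta_t=u_t-1/\mu$. The next lemma is proved in Appendix~\ref{app:roots}.

\begin{lemma}\label{lem:renewal}
{\rm(i)} We have $|\delta_t|\le Ce^{-cqt}$, $|\delta_0+\dots+\delta_t|\le C$ and $\sum_{t\ge0}\delta_t=\beta/(2m)+O(q)$.\\
{\rm(ii)} If $|z|=1$, $a+b=a'+b'=t$ and $a,b,a',b'\ge t/10$, then
\[
|u_a(z)u_b(z)-u_{a'}(z)u_{b'}(z)|\le Ce^{-cqt}.
\]
{\rm(iii)} There is a $K=K(\beta)$ such that $\Var V\ge cqt$ in a closed segment of $t\ge K\alpha$ cells.
\end{lemma}

We fix $K\ge1$ so large that, in addition,
\begin{equation}\label{eqn:K}
|\mu u_t-1|\le1/100,\qquad t\ge K\alpha/4.
\end{equation}

\section{Relaxation time}\label{sec:relaxation}

We begin with the upper bounds. Read a tiling as a word $\eta$ whose letters are its tiles, and let $\eta^k$ be the word with letters $k$ and $k+1$ interchanged. If these letters differ, one rod moves from some $i$ to $i'=i\pm1$, and removing it gives the same state in both words. Thus
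\[
(f(\eta)-f(\eta^k))^2\le2(\nabla_if(\eta))^2+2(\nabla_{i'}f(\eta^k))^2,
\]
where a term is zero if its rod misses the segment. Each rod takes part in at most two interchanges. For a random word of fixed length and starting point, with a permutation-invariant law, it follows that
\begin{equation}\label{eqn:exchange}
\cD(f):=\frac12\sum_k\E(f(\eta)-f(\eta^k))^2\le4\sum_i\E(\nabla_if(\eta))^2.
\end{equation}
The symmetric exclusion process on a path of $M\ge2$ sites has spectral gap $2-2\cos(\pi/M)\ge4/M^2$, see e.g.~\cite{CLR}. So if $\eta$ is uniform among the words of length $M$ with prescribed numbers of two letters, then
\begin{equation}\label{eqn:exclusion}
\Var f\le\tfrac14M^2\,\cD(f).
\end{equation}

\begin{lemma}\label{lem:diffusion}
Consider a segment of $\ell$ cells.\\
{\rm(i)} If it is closed, then $\E\Var(f\mid V)\le\ell^2\cE(f)$.\\
{\rm(ii)} If exactly one end is open, then $\Var f\le C\ell^2\cE(f)$.\\
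{\rm(iii)} If both ends are open, then $\Var f\le C\ell(\ell+\alpha)\cE(f)$.
\end{lemma}

\begin{proof}
(i) Given $V$, the word is uniform and has length at most $\ell$. Apply~\eqref{eqn:exchange} and~\eqref{eqn:exclusion}.

(ii) Lay down independent tiles $\eta_1,\dots,\eta_{\ell+1}$, starting at the closed end. The tiles that meet the segment have the required law, and $\eta_{\ell+1}$ is never among them. Let $\eta^{(j)}$ arise by interchanging tiles $j$ and $\ell+1$, which amounts to resampling tile $j$. This interchange is a product of at most $2\ell$ adjacent ones, each used at most twice. Cauchy--Schwarz, exchangeability and~\eqref{eqn:exchange} give
\begin{equation}\label{eqn:resample}
\E(f(\eta)-f(\eta^{(j)}))^2\le C\ell\,\cE(f).
\end{equation}
By the Efron--Stein inequality, $\Var f$ is at most half the sum of the left-hand sides over $j\le\ell$.

(iii) Let $s$ be the active node among $1,\dots,\beta$, with $s=0$ if there is none. Each value of $s$ has probability at least $p/\mu$. Given $s$, the tiles $\eta_1,\eta_2,\dots$ from cell $s+1$ onward are independent, and the remaining cells, if any, form a segment with one open end. By~(ii), $\E\Var(f\mid s)\le C\ell^2\cE(f)$.

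It remains to compare the numbers $a_s=\E[f\mid s]$. Let $a_s'$ be the mean of $f$ given $s$ and given that $\eta_1$ is a vacancy. By~\eqref{eqn:resample} with $j=1$,
\[
q(a_s'-a_s)^2\le\Var\big(\E[f\mid s,\eta_1]\,\big|\,s\big)\le C\ell\,\cE(f).
\]
Let $s<\beta$ and suppose that $\eta_1$ is a vacancy. Deactivating node $s$ (if $s\ge1$) and activating node $s+1$ produces a state with the conditional law given $s+1$. Hence $(a_{s+1}-a_s')^2\le C\cE(f)/q$. Together these bounds give $\Var(\E[f\mid s])\le C\ell\alpha\,\cE(f)$.
\end{proof}

In a closed segment, $V$ can decrease only when $m$ vacancies are adjacent. The next lemma gives the cost of bringing them together. It is an effective resistance estimate; resistances play a similar role for coalescing particles in~\cite{HMT}. We identify subsets of $\{1,\dots,M\}$ with binary words.

\begin{lemma}\label{lem:meeting}
Let $F$ be a function of a uniformly chosen $m$-subset of $\{1,\dots,M\}$. Let $\bar F$ be its mean, and $F^*$ its average over the subsets of $m$ consecutive integers. Then $(\bar F-F^*)^2\le CT(M)\cD(F)$.
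\end{lemma}

\begin{proof}
Put $L=M-\beta$. Map the torus $\{0,\dots,2L-1\}^m$ to the $m$-subsets by replacing each coordinate $y$ with $\min\{y,2L-1-y\}$, sorting the coordinates, and adding $(1,\dots,m)$. Every subset has between $1$ and $2^mm!$ preimages. Neighbors in the torus have images that are equal or differ by an adjacent interchange. The diagonal is mapped two-to-one onto the sets of consecutive integers.

Let $G$ be the lift of $F$ to the torus, with normalized Fourier coefficients $\hat G(k)$, $k\in(-L,L]^m$. Parseval's identity gives $\sum_k|k|^2|\hat G(k)|^2\le CL^2\cD(F)$. Averaging over the diagonal shows that $F^*-\hat G(0)$ is the sum of $\hat G(k)$ over the nonzero $k$ with $k_1+\dots+k_m\equiv0\pmod{2L}$. Such a $k$ is determined by its first $\beta$ coordinates, which are not all zero. The sum of $|k|^{-2}$ over these $k$ is therefore at most $C\sum_{r\le L}r^{\beta-3}$, and Cauchy--Schwarz yields
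\[
(F^*-\hat G(0))^2\le CT(L)\cD(F).
\]
Finally, $(\hat G(0)-\bar F)^2\le C\Var F\le CM^2\cD(F)$ by~\eqref{eqn:exclusion}.
\end{proof}

\begin{lemma}\label{lem:closed}
In a closed segment of $\ell\le5K\alpha$ cells, $\Var f\le CT(\ell)\cE(f)$.
\end{lemma}

\begin{proof}
The possible values of $V$ are $v_s=v_0+sm$, with $0\le v_0<m$. Let $w_s=\PP(V=v_s)$, and let $a_s$ and $\cE_s$ be the means of $f$ and $\sum_i(\nabla_if)^2$ given $V=v_s$.

Fix $s\ge1$, and let $M\le\ell$ be the length of the words with $v=v_s$ vacancies. For an $m$-subset $S$, let $F(S)$ be the average of $f$ over those words that have vacancies at all positions in $S$. Then $\bar F=a_s$. An adjacent interchange maps the words for $S$ bijectively to the words for its image, so Jensen's inequality and~\eqref{eqn:exchange} give $\cD(F)\le4\cE_s$.

If $S$ is a uniformly chosen set of consecutive positions, replacing its vacancies by a rod gives a uniform word with $v-m$ vacancies and a uniformly chosen marked rod. Hence $(F^*-a_{s-1})^2\le\cE_{s-1}$. By Lemma~\ref{lem:meeting},
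\begin{equation}\label{eqn:step}
(a_s-a_{s-1})^2\le CT(\ell)\cE_s+2\cE_{s-1}.
\end{equation}
Since $qM\le5K$ and $\binom vm\ge s$, we also have
\begin{equation}\label{eqn:ratio}
\frac{w_s}{w_{s-1}}=\frac{q^m}{p}\frac{\binom Mv}{\binom{M-\beta}{v-m}}
\le\frac{q^m}{p}\frac{\binom Mv}{\binom{M-m}{v-m}}
=\frac{q^m}{p}\frac{\binom Mm}{\binom vm}\le\frac Cs.
\end{equation}
By Cauchy--Schwarz, $(a_s-a_0)^2\le\sum_{j=1}^s2^{s-j+1}(a_j-a_{j-1})^2$, and~\eqref{eqn:ratio} gives $\sum_{s\ge j}2^{s-j}w_s\le Cw_j$. Using~\eqref{eqn:step}, and~\eqref{eqn:ratio} once more, we obtain
\[
\Var(\E[f\mid V])\le\sum_sw_s(a_s-a_0)^2\le C\sum_{j\ge1}w_j(a_j-a_{j-1})^2\le CT(\ell)\cE(f).
\]
Now add the bound of Lemma~\ref{lem:diffusion}(i).
\end{proof}

We pass to arbitrary lengths with the projection argument of Fannes {\em et al.}~\cite{FNW}.

\begin{proposition}\label{pro:long}
In every segment, $\Var f\le CT(\alpha)\cE(f)$.
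\end{proposition}

\begin{proof}
Let $\ell=\lceil K\alpha\rceil$. Segments of fewer than $3\ell$ cells are covered by Lemmas~\ref{lem:diffusion} and~\ref{lem:closed}. Divide a longer segment into consecutive intervals $O_0,\dots,O_b$, where $b\ge2$ and all lengths are in $[\ell,2\ell]$. Put $J_j=O_{j-1}\cup O_j$, $P_j=\E[\,\cdot\mid\cF_{J_j}]$ and $Q_j=1-P_j$. If $|j-k|\ge2$, no node inside $J_j$ is a neighbor of one inside $J_k$. Then $Q_j$ and $Q_k$ commute, so $Q_jQ_k\ge0$.

Next condition on $\cF_{J_j\cup J_{j+1}}$. Let $X$ and $Y$ be the states of the remaining nodes that have a cell to the left and to the right of $O_j$, respectively. Then $P_j$ conditions on $Y$, and $P_{j+1}$ on $X$. The joint law of $X$ and $Y$ has the form $w(X)w'(Y)u_t$, where $t\ge\ell-2\beta$ is the number of cells of $O_j$ that they leave uncovered. By~\eqref{eqn:K}, its density with respect to the product of its marginals lies in $[3/4,5/4]$.

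On functions with conditional mean zero we therefore have $\|P_jP_{j+1}\|\le1/4$, and so $\|P_j+P_{j+1}\|\le1+\|P_jP_{j+1}\|\le5/4$. Thus the nonzero eigenvalues of $Q_j+Q_{j+1}$ are at least $3/4$, which means that
\[
Q_jQ_{j+1}+Q_{j+1}Q_j\ge-\tfrac14(Q_j+Q_{j+1}).
\]
For $H=\sum_jQ_j$ we conclude that $H^2\ge H/2$. The kernel of $H$ consists of the constants, because every $I_i$ is contained in some $J_j$. Each $J_j$ has at most one open end, so Lemmas~\ref{lem:diffusion}(ii) and~\ref{lem:closed} give
\[
\Var f\le2\sum_j\E\Var(f\mid\cF_{J_j})\le CT(\alpha)\sum_j\cE_{J_j}(f)\le CT(\alpha)\cE(f).\qedhere
\]
\end{proof}

For the lower bounds we return to the fair network and construct two test functions. A rod with no adjacent vacancy is usually put back as soon as it is removed, so a slowly varying function should ignore such removals. For an active node $j$, let $g_j$ be the total length of the runs of vacant cells immediately to the left and right of its rod. By~\eqref{eqn:vacant},
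\begin{equation}\label{eqn:gaps}
\PP(g_j\ge r\mid\omega_j=1)\le(r+1)q^r.
\end{equation}
The first function records which of the $m$ periodic schedules is in use near node $i$.

\begin{lemma}\label{lem:phase}
For every node $i$ we have $\tau_i\ge c\,\alpha\min\{n,\alpha\}$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\varepsilon(\beta)$ be small, and take an interval $J\supset I_i$ of $L=\min\{N,\lfloor\varepsilon\alpha\rfloor\}\ge2$ cells. For $1\le b<N$, let {\em bond} $b$ lie between cells $b$ and $b+1$. Call it {\em aligned} if some rod ends at a bond $b'\equiv b\pmod m$ and all cells between $b$ and $b'$ are vacant; we allow $b'=b$. Among the $L-1$ bonds inside $J$ choose a largest residue class modulo $m$, and let $f$ be the fraction of its bonds that are aligned.

Removing rod $j$ affects only bonds within or at the ends of the resulting run of vacancies. If $g_j=0$ it affects none: a bond at an end of the rod is also at the end of another rod, and the bonds inside it remain unaligned. Hence $|\nabla_jf|\le Cg_j/L$, and $\nabla_jf=0$ unless $j$ is within distance $g_j+m+1$ of $J$. By~\eqref{eqn:gaps},
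\[
\cE(f)\le CL^{-2}\sum_{r\ge1}(L+r)r^3q^r\le Cq/L.
\]

For each residue $\phi$, consider the event that $J$ is entirely covered by rods $j\equiv\phi\pmod m$. These $m$ events are disjoint, and each has probability $1/m+O(Lq)=1/m+O(\varepsilon)$. On their union, both $f$ and $\omega_i$ are indicators of a single value of $\phi$. Therefore $\Cov(\omega_i,f)$ is within $O(\varepsilon)$ of $1/m-1/m^2$ or of $-1/m^2$. For small $\varepsilon$, \eqref{eqn:variational} gives $\tau_i\ge cL/q$.
\end{proof}

The second function counts the vacancies in a larger region.

\begin{lemma}\label{lem:density}
Let $\beta\ge2$, $\alpha\le R\le\sqrt{T(\alpha)}$ and $2R\le i\le N-2R$. There is a function $f$ with
\[
\cE(f)\le\frac{Cq}R,\qquad \Var f\ge cqR,\qquad
\Cov(\omega_i,f)=-q\Big(\frac1{m^2}+O\Big(q^{1/4}+\frac{\alpha^2}R\Big)\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=\max\{0,1-|x-i|/R\}$ and $h=\sum_x\psi(x)\xi_x$. The renewal property gives
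\begin{equation}\label{eqn:covariance}
\E\xi_x=q/\mu,\qquad\Cov(\xi_x,\xi_y)=q^2\delta_{|x-y|-1}/\mu\quad(x\ne y).
\end{equation}
Since $\psi$ has total variation~2, summation by parts and Lemma~\ref{lem:renewal}(i) show that $\Cov(\xi_x,h)=q\psi(x)/\mu+O(q^2)$. Hence $\Var h\ge cqR$. Using $|1-\psi(x)|\le|x-i|/R$, we also find
\begin{align*}
\Cov(\omega_i,h)&=\theta q\Big(-\frac1\mu\sum_{x\in I_i}\psi(x)+\sum_{t\ge0}\delta_t\big(\psi(i+1+t)+\psi(i-m-t)\big)\Big)\\
&=\theta q\big(-1+\beta/m+O(q+\alpha^2/R)\big).
\end{align*}
It now suffices to find an $f$ with
\begin{equation}\label{eqn:goal}
0\le f\le h,\qquad\E(h-f)\le Cq^{5/4},\qquad\cE(f)\le C\Big(\frac qR+\frac{qR}{T(\alpha)}\Big).
\end{equation}
Indeed, $h\le2R$ then gives $\|h-f\|^2\le CRq^{5/4}$, and we have $|\Cov(\omega_i,h-f)|\le Cq^{5/4}$.

From every maximal run of vacant cells, of length $g$ say, keep the last $g\bmod m$ cells. Call the resulting set $W$. For $\beta\ge3$ take $f=\sum_{x\in W}\psi(x)$. A vacancy outside $W$ belongs to a run of length at least $m$, so $\E(h-f)\le CRq^m\le Cq^{5/2}$.

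We have $\nabla_jf=0$ unless $|j-i|\le R+m+g_j$. If this condition holds and $g_j<m$, then rod $j$ lies inside $[1,N]$, and its removal only shifts the points of $W$ in the run to its left by $m$ cells. So $\nabla_jf=0$ if $g_j=0$, and $|\nabla_jf|\le C/R$ if $1\le g_j<m$. In all cases $|\nabla_jf|\le C$, since a run contains fewer than $m$ points of $W$. By~\eqref{eqn:gaps}, $\cE(f)\le CR(q/R^2+q^m)$, which proves~\eqref{eqn:goal}.

For $\beta=2$ this function loses a logarithmic factor. Appendix~\ref{app:log} gives a modification that satisfies~\eqref{eqn:goal}.
\end{proof}

\begin{theorem}\label{thm:relaxation}
Let $n\ge\beta+2$ and $\alpha\ge\alpha_0(\beta)$. With the rates~\eqref{eqn:rates},
\[
\trel\asymp\min\{n(n+\alpha),T(\alpha)\}.
\]
\end{theorem}

\begin{proof}
Note that $N\asymp n$. The upper bound follows from Lemma~\ref{lem:diffusion}(iii) and Proposition~\ref{pro:long}. If $\beta=1$ or $N\le8\alpha$, the lower bound follows from Lemma~\ref{lem:phase} and $\trel\ge2\tau_i$. Otherwise, Lemma~\ref{lem:density} with $i=\lfloor N/2\rfloor$ and $R=\min\{N/8,\sqrt{T(\alpha)}\}$ gives $\trel\ge cR^2$.
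\end{proof}

\section{Throughput variance}\label{sec:variance}

In a long network with $\beta\ge2$ the bound $\tau_i\le\trel/2$ is too crude, because a single node is only weakly correlated with the slowly changing number of vacancies. We first quantify this. Let $V_J$ be the number of vacancies in $J$.

\begin{lemma}\label{lem:projection}
Let $\ell\ge K\alpha$ be an integer and $J=[i-\ell,i+\ell]\cap[1,N]$.\\
{\rm(i)} We have $\|\E[\omega_i\mid\cF_J]-\theta\|\le Ce^{-cq\ell}$.\\
{\rm(ii)} If $2\ell\le d_i$, then $\|\E[\omega_i\mid\cF_J,V_J]-\theta\|\le Ce^{-cq\ell}+C\sqrt{q/\ell}$.
\end{lemma}

\begin{proof}
(i) If the segment left by $\cF_J$ has zero, one or two closed ends, the conditional mean is $\theta$, $pu_a$ or $pu_au_b/u_{a+b+m}$, respectively. Here $a,b\ge\ell-2\beta$ count the cells between rod $i$ and the closed ends. Apply Lemma~\ref{lem:renewal}(i) and~\eqref{eqn:K}.

(ii) The segment is now closed, of length $t$ say. For $|j-i|\le\ell/2$ we have
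\[
\E[\omega_jz^{V_J}\mid\cF_J]=p\,u_a(z)u_b(z)/u_t,
\]
where $a,b\ge\ell/3$, and $a+b=t-m$ does not depend on $j$. By Lemma~\ref{lem:renewal}(ii), the polynomial $\E[(\omega_i-\omega_j)z^{V_J}\mid\cF_J]$ is bounded by $Ce^{-cq\ell}$ on the unit circle, and hence so is each of its coefficients. Also $\E2^{V_J}\le(1+q)^{2\ell+1}$ by~\eqref{eqn:vacant}, so that $\PP(V_J>6q\ell)\le e^{-q\ell}$. Therefore
\[
\E\big|\E[\omega_i-\omega_j\mid\cF_J,V_J]\big|\le C(6q\ell+1)e^{-cq\ell}+e^{-q\ell}.
\]
This conditional mean is bounded by~1, so its $L^2$ norm is at most $Ce^{-cq\ell}$, with a smaller $c$.

Up to this error we may replace $\omega_i$ by the average
\[
\bar\omega=\frac1{sm}\sum_{j=i}^{i+sm-1}\omega_j=\frac1{sm}\sum_{r=0}^{s-1}(1-\xi_{i+rm}),\qquad s=\lfloor\ell/(2m)\rfloor.
\]
It has mean $\theta$, and $\Var\bar\omega\le Cq/\ell$ by~\eqref{eqn:covariance} and Lemma~\ref{lem:renewal}(i). Taking a conditional mean cannot increase this variance.
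\end{proof}

We combine these estimates over boxes of doubling size, as Gon\c{c}alves and Jara~\cite{GJ} do for conservative particle systems.

\begin{theorem}\label{thm:variance}
Let $n\ge\beta+2$ and $\alpha\ge\alpha_0(\beta)$. With the rates~\eqref{eqn:rates},
\[
\tau_i\asymp\alpha\min\{n,\alpha\}+\alpha^{-1}\min\{d_i,\alpha^{\beta/2}\},\qquad i=1,\dots,n.
\]
\end{theorem}

\begin{proof}
Let $R_i=\min\{d_i,\sqrt{T(\alpha)}\}$. We prove the statement with $qR_i$ as the second term. For $\beta\ge3$ this term has the same order as the stated one, and for $\beta\le2$ both are dominated by the first term.

If $R_i\le4\alpha^3$, then $qR_i\le4\alpha\min\{n,\alpha\}$ and the lower bound is Lemma~\ref{lem:phase}. Otherwise $\beta\ge2$, and Lemma~\ref{lem:density} with $R=R_i/4$ gives in addition $\tau_i\ge cq^2/(q/R)=cqR$.

For $n\le\alpha$ the upper bound follows from Theorem~\ref{thm:relaxation}. For $n>\alpha$, put $\ell_k=2^k\lceil K\alpha\rceil$ and $J_k=[i-\ell_k,i+\ell_k]\cap[1,N]$, for $k\ge0$. Let $\cG_k$ be generated by $\cF_{J_k}$ and $V_{J_k}$ if $2\ell_k\le R_i$, and let $\cG_k=\cF_{J_k}$ otherwise. Since $\cF_{J_k}$ determines all vacancies outside $J_k$, the $\cG_k$ decrease. They are eventually trivial. We claim that
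\begin{equation}\label{eqn:scale}
\E\Var(f\mid\cG_k)\le C\ell_k^2\,\cE(f).
\end{equation}
If $2\ell_k\le R_i$, this follows from Lemma~\ref{lem:diffusion}(i). If $2\ell_k>\sqrt{T(\alpha)}$, it follows from Proposition~\ref{pro:long}. In the remaining case $2\ell_k>d_i$, so $J_{k+1}$ contains an open end. The left-hand side is at most $\E\Var(f\mid\cF_{J_{k+1}})$, and Lemma~\ref{lem:diffusion}(ii) or~(iii) applies.

Let $\varphi_{-1}=\omega_i-\theta$ and $\varphi_k=\E[\omega_i\mid\cG_k]-\theta$. By~\eqref{eqn:scale},
\[
|\Cov(\omega_i,f)|=\Big|\sum_{k\ge0}\E\big[\varphi_{k-1}(f-\E[f\mid\cG_k])\big]\Big|
\le C\sqrt{\cE(f)}\sum_{k\ge0}\ell_k\|\varphi_{k-1}\|.
\]
By Lemma~\ref{lem:projection}, the last sum is at most
\[
\ell_0+C\sum_{k\ge0}\ell_ke^{-cq\ell_k}+C\sum_{k:\,2\ell_k\le R_i}\sqrt{q\ell_k}\le C\big(\alpha+\sqrt{qR_i}\big).
\]
Now~\eqref{eqn:variational} gives $\tau_i\le C(\alpha^2+qR_i)$.
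\end{proof}

\begin{corollary}\label{col:six}
For $\alpha\ge\alpha_0(\beta)$,
\[
\sup_{n\ge\beta+2}\ \max_{i,j}\frac{\tau_i}{\tau_j}\asymp1+\alpha^{(\beta-6)/2}.
\]
In particular, this quantity stays bounded as $\alpha\to\infty$ if and only if $\beta\le6$.
\end{corollary}

\begin{proof}
The ratio of the second term in Theorem~\ref{thm:variance} to the first is at most $1$ if $n\le\alpha$, and at most $\alpha^{(\beta-6)/2}$ if $n>\alpha$. For the lower bound, compare a middle node with node~1 and let $n\to\infty$.
\end{proof}

The two terms have an informal interpretation. Each vacancy that passes node $i$ shifts the local schedule by one position. The node loses memory of its schedule after a time of order $\alpha\min\{n,\alpha\}$, wherever it is located. In addition, a vacancy takes away throughput while it stays nearby. It travels a distance of order $R_i$ before it leaves the network or disappears together with $\beta$ others, and so it spends a time of order $R_i$ near node $i$. Multiplying by the vacancy density, which is of order $1/\alpha$, gives the second term. In the middle of a long network the two terms are $\alpha^2$ and $\alpha^{\beta/2-1}$, and these agree at $\beta=6$.

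\section{Equal activation rates}\label{sec:equal}

Suppose now that all nodes activate at rate $\sigma=\alpha(1+\alpha)^\beta$. As shown in~\cite{Ven}, this gives the same average throughput as the fair rates when $n\to\infty$. The process is the usual hard-core Glauber dynamics on the $\beta$th power of a path, in continuous time.

\begin{proposition}\label{pro:equal}
Let $\alpha\ge\alpha_0(\beta)$ and $n\ge K\alpha$. With equal rates $\sigma$, we have $\trel\asymp T(\alpha)$. This is of order $\sigma$ for $\beta=1$, $\sigma^{2/3}\log\sigma$ for $\beta=2$, and $\sigma^{\beta/(\beta+1)}$ for $\beta\ge3$.
\end{proposition}

\begin{proof}
Since $\sigma=pq^{-m}$, the network is a closed segment of $\ell=n+\beta$ cells. Proposition~\ref{pro:long} gives the upper bound.

Consider the tiles that meet the middle third of the segment. Their law has density $\mu u_au_b/u_\ell$ with respect to the fair network on those cells, where $a$ and $b$ count the remaining cells on the two sides. By~\eqref{eqn:K} this density lies in $[1/2,2]$. Using functions of these tiles in~\eqref{eqn:variational}, we get $\trel\ge c\min\{\ell^2,T(\alpha)\}$ from Theorem~\ref{thm:relaxation}. This suffices if $\beta=1$ or $\ell\ge\sqrt{T(\alpha)}$.

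Otherwise take the function $f$ of Lemma~\ref{lem:density} and Appendix~\ref{app:log} with $\psi\equiv1$, so that $h=V$. The present law is that of the stationary tiling conditioned on an event of probability $u_\ell/\mu\ge c$. All upper bounds on probabilities used for~\eqref{eqn:goal} thus remain valid up to a constant. No rod sticks out, and the term $q/R$, which came from the slope of $\psi$, is absent. With $\ell$ in place of $R$ we obtain $\cE(f)\le Cq\ell/T(\alpha)$ and $\|V-f\|^2\le C\ell q^{5/4}$. By Lemma~\ref{lem:renewal}(iii), $\Var f\ge cq\ell$, and so $\trel\ge cT(\alpha)$.
\end{proof}

For $K\alpha\le n\le\sqrt{T(\alpha)}$ the fair network therefore relaxes faster than the network with equal rates, by a factor of order $T(\alpha)/n^2$. The reduced rates near the ends allow vacancies to enter and leave one at a time.

\section{Conclusions and outlook}\label{sec:conclusions}

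For fixed $\beta$ and large $\alpha$, the rates~\eqref{eqn:rates} equalize the throughput variances up to a bounded factor precisely when $\beta\le6$. For larger blocking ranges the disadvantage of the middle nodes reappears in the variance, though only when $n$ is much larger than $\alpha^3$. Since~\eqref{eqn:rates} describes all fair rates, this cannot be repaired by retuning fixed activation rates while keeping the same mean throughputs.

We have not determined the leading constants, so for $\beta\le6$ the limiting ratio between the variances of a middle node and an end node remains open. Our constants also depend on $\beta$. Bounds that are uniform in $\beta$, and that allow $\alpha$ of order $1/\beta$, would cover the continuum model of~\cite{Krapivsky,Talbot}. Finally, fair rates are explicit on all chordal graphs~\cite{Houdt}, and one may ask which feature of such a graph takes over the role of the blocking range.

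\appendix

\section{Normalization constant}\label{app:roots}

We prove Lemma~\ref{lem:renewal} by adding the variable $z$ to the partial fraction expansion used in~\cite{Ven}. We have $\sum_tu_t(z)x^t=(1-qzx-px^m)^{-1}$. For $|z|\le2$ and small $q$, the polynomial $\lambda^m-qz\lambda^\beta-p$ is a small perturbation of $\lambda^m-1$. Its roots $\lambda_0,\dots,\lambda_\beta$ are therefore simple and analytic in $z$. With $\zeta=e^{2\pi\imath/m}$ we obtain, uniformly in $|z|\le2$,
\begin{equation}\label{eqn:roots}
u_t(z)=\sum_{j=0}^\beta c_j\lambda_j^t,\qquad
\lambda_j=\zeta^j\exp\Big(\frac qm(z\zeta^{-j}-1)+O(q^2)\Big),
\end{equation}
where $c_j=\lambda_j/(m\lambda_j-\beta qz)=1/m+O(q)$.

\begin{proof}[Proof of Lemma~\ref{lem:renewal}]
(i) At $z=1$ we have $\lambda_0=1$ and $c_0=1/\mu$. For $j\ne0$ we have $|\lambda_j|\le e^{-cq}$ and $|1-\lambda_j|\ge c$. This gives the first two claims, and
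\[
\sum_{t\ge0}\delta_t=\sum_{j=1}^\beta\frac{c_j}{1-\lambda_j}=\frac1m\sum_{j=1}^\beta\frac1{1-\zeta^j}+O(q)=\frac\beta{2m}+O(q).
\]

(ii) Expand $u_a(z)u_b(z)$ by~\eqref{eqn:roots}. The terms $c_j^2\lambda_j^{a+b}$ depend only on $t$, and cancel in the difference. For $j\ne k$ and $|z|=1$,
\[
|\lambda_j^a\lambda_k^b|\le\exp\Big(-\frac{qt}{10m}\big(2-{\rm Re}\,(z\zeta^{-j}+z\zeta^{-k})\big)+O(q^2t)\Big)\le e^{-cqt},
\]
because $|\zeta^{-j}+\zeta^{-k}|\le2\cos(\pi/m)<2$.

(iii) Let $z=e^s$, with $s$ in a small complex disc around~0 whose radius depends only on $\beta$. Then $|\lambda_j/\lambda_0|\le e^{-cq}$ for $j\ne0$. If $t\ge K\alpha$ with $K$ large, $u_t(e^s)$ has an analytic logarithm on the disc, equal to $(qt/m)(e^s-1)+O(1+q^2t)$. Its second derivative at~0 is $\Var V$. By Cauchy's estimate, $\Var V=qt/m+O(1+q^2t)$, which is at least $cqt$ when $K$ and $\alpha$ are large.
\end{proof}

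\section{Proof of Lemma~\ref{lem:density} for $\beta=2$}\label{app:log}

We discount the points of $W$ gradually as three of them approach each other. Let $B=\alpha^{1/4}$. For $x\in W$, let $\rho_x$ be the distance from $x$ to the second nearest other point of $W$, with $\rho_x=\infty$ if there is none. Define
\[
f=\sum_{x\in W}\psi(x)\chi(\rho_x),\qquad
\chi(\rho)=\min\Big\{1,\frac{\max\{0,\log(\rho/5)\}}{\log(B/5)}\Big\}.
\]
Clearly $0\le f\le h$. A vacancy contributes to $h-f$ only if there are two other vacancies within distance $B$. By~\eqref{eqn:vacant} and $R\le C\alpha\sqrt{\log\alpha}$, we get $\E(h-f)\le CRB^2q^3\le Cq^{5/4}$.

It remains to bound $\cE(f)$. Since $\rho_x$ is determined by $x$ and its two predecessors and two successors in $W$, removing a rod changes a bounded number of terms. Hence $|\nabla_jf|\le C$. Moreover, $\nabla_jf=0$ unless $|j-i|\le R+B+m+g_j$, and a rod that satisfies this condition with $g_j\le3$ lies inside $[1,N]$. Rods with $g_j=0$ contribute nothing, and by~\eqref{eqn:gaps} those with $g_j\ge4$ contribute at most $CRq^4$. Two cases are left.

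\medskip\noindent{\em The case $g_j=3$.} The removal creates a run of six vacancies, which contains no point of $W$. Before the removal, these six cells contain either no point of $W$, or three points with $\rho_x\le5$. In both cases they contribute nothing to $f$. If there is no fourth vacancy within distance $2B$ of $j$, the other terms of $f$ do not change either. By~\eqref{eqn:vacant}, this case contributes at most $CRBq^4$.

\medskip\noindent{\em The case $g_j\in\{1,2\}$.} At most two points of $W$ move three cells to the right, and the order of the points is preserved. The factors $\psi$ change by at most $C/R$. Each $\rho_x$ changes by at most~3, so $\chi(\rho_x)$ changes by at most $C/(\rho_x\log\alpha)$, and not at all if $\rho_x>B+3$.

If $\rho_x$ changes, then $x$ is within distance $\rho_x+3$ of a moving point, possibly $x$ itself. There are then three vacancies within distance $C\rho_x$ of $j$. Writing $\Delta_j$ for the distance from $j$ to the third nearest vacancy, we find
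\[
|\nabla_jf|\le\frac CR+\frac{C}{\Delta_j\log\alpha}\,\mathbf 1\{\Delta_j\le CB\}.
\]
By~\eqref{eqn:vacant}, $\PP(\omega_j=1,\,g_j\ge1,\,\Delta_j\le r)\le Cr^2q^3$. Summing over dyadic ranges of $\Delta_j$ gives
\[
\E\big[\Delta_j^{-2};\ \omega_j=1,\,g_j\ge1,\,\Delta_j\le CB\big]\le Cq^3\log\alpha.
\]
This case thus contributes at most $CR(q/R^2+q^3/\log\alpha)$.

\medskip
Since $Bq\le C/\log\alpha$, the contributions add up to at most $C(q/R+qR/T(\alpha))$. This proves~\eqref{eqn:goal}.\qed

\end{document}
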